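# Communication-Free Nash Equilibrium Seeking with Unknown Control Directions: Near-Optimal Rates for Smooth Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much time unknown control directions cost in Nash equilibrium seeking. The $N$ players of a strongly monotone game with condition number $\kappa$ act in synchronous rounds. Each reads only its own partial gradient and observes no action, not even its own. No messages are exchanged, and only bounds on the game constants and gain magnitudes are known. For scalar actions, a Lipschitz Jacobian, exact readings and gains of comparable magnitude, a randomized strategy reaches relative accuracy $\varepsilon$ with high probability in $O(\kappa\ln(1/\varepsilon))+\tilde O(\kappa)$ rounds. For potential games, $O(\sqrt\kappa\ln(1/\varepsilon))+\tilde O(\sqrt\kappa)$ rounds suffice. Here $\tilde O$ hides logarithms of $N$, $\kappa$ and the failure probability. In large games, the first terms are necessary even when the directions are known. The strategies identify all directions by letting informed players react to the probes of the others, whereas open-loop probing needs $\Omega(\min\{N,\kappa^2\})$ rounds and deterministic identification needs $\Omega(N)$. For vector actions of bounded dimension and unknown invertible input matrices, a deterministic rule is shown to converge geometrically, at a slower rate that is independent of $N$.

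## 1 Introduction

Nash equilibrium seeking underlies coordination schemes for sensor networks, energy systems and robot teams. In consensus-based designs, the players evaluate known gradients at estimates that they exchange over a graph [2]. Feedback designs use measurements taken at the actual operating point [3], [4], and sensing can replace communication when the input matrices are known [5]. To turn a measured gradient into a correction, however, a player must know which way its input moves its action. An uncalibrated camera or a reversed sensor removes this knowledge.

Unknown control directions are usually treated with Nussbaum gains [6], with switching over families of gain matrices [7], or with funnel controllers [8]. Nussbaum designs have been extended to consensus [9] and distributed optimization [10]. Extremum seeking offers an alternative based on dither signals [11], [12]. Ye, Xu and Yin [1] introduced unknown directions into Nash equilibrium seeking. Their optimization module computes the equilibrium from analytic gradients and communication. Each player then tracks the result through a Nussbaum loop closed around its own measured action, and asymptotic convergence follows.

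These loops do not interact, and no rate is obtained in [1]. The situation changes when the gradient reading is a player's only sensor. The effect of its own move may then be $\kappa$ times weaker than the effect of the other players' moves, whose directions are also unknown. Taking turns costs $N$ rounds, and averaging independent dithers costs about $\kappa^2\ln N$ rounds. With known directions, the error can be halved in about $\kappa$ rounds, or $\sqrt\kappa$ rounds in a potential game. **We know of no previous method that comes close to these rates with unknown directions.**

The contributions of this paper are as follows.

1. For scalar actions, smooth games and comparable gain magnitudes, all directions are identified with high probability in $\tilde O(\kappa)$ rounds, or $\tilde O(\sqrt\kappa)$ rounds in potential games. The actions stay in a prescribed small ball meanwhile. Convergence then proceeds at the known-direction rate (Theorems 1 and 2).
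2. For unknown invertible input matrices of size at most $d$, one deterministic rule reduces the gradient by a factor $\varepsilon$ in $O(d^2\kappa^4\ln(2/\varepsilon))$ rounds, for every $N$. The gradient norm never exceeds twice its initial value. Weaker estimates hold under disturbances and infrequent changes of the matrices (Theorem 3).
3. In large games, the rates in item 1 cannot be improved without communication. Moreover, both feedback and randomization are needed to identify the directions this quickly (Theorems 4 and 5).

Several tools are borrowed. The correlation estimate in Section 4.2 is the diagonal estimator of [13], and the nested random samples follow recursive leverage-score sampling [14], [15]. The analysis in Section 4.3 is in the spirit of Blackwell approachability [16] and minimax adaptive control [17]. Theorem 4 adapts the classical chain construction [20].

Section 2 collects preliminaries and Section 3 states the problem. Section 4 develops the three strategies, and Section 5 proves the lower bounds. An example and conclusions follow in Sections 6 and 7.

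## 2 Preliminaries

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The submatrix of $A$ with rows in $K$ and columns in $Z$ is $A_{KZ}$. Constants in $O(\cdot)$ are absolute.

**Lemma 1** (Matrix Chernoff bound [18, Theorem 1.1]). *Let $X_k$ be finitely many independent positive semidefinite matrices of order at most $N$, with $\|X_k\|\le\theta$ and $\sum_k\mathbb EX_k\preceq I/2$. Then $\mathbb P(\|\sum_kX_k\|>3/4)\le Ne^{-1/(20\theta)}$.*

This is the cited bound with relative deviation $1/2$, after deterministic summands are added to make the mean equal to $I/2$.

Let $G$ be $\mu_0$-strongly monotone and $\Lambda_0$-Lipschitz, with zero $z^*$, and put $\chi=\Lambda_0/\mu_0$. The extragradient method [19] is
$$z'=z-\frac{G(z)}{2\Lambda_0},\qquad z^+=z-\frac{G(z')}{2\Lambda_0}.\tag{1}$$
If $G$ is a gradient, Nesterov's method [20] is, with $\tau=\chi^{-1/2}$,
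$$q=\frac{z+\tau v}{1+\tau},\qquad z^+=q-\frac{G(q)}{\Lambda_0},\qquad v^+=(1-\tau)v+\tau\Big(q-\frac{G(q)}{\mu_0}\Big).\tag{2}$$
Both methods start from zero. Set $\rho=1$ for (1) and $\rho=1/2$ for (2). The next estimate is standard, and its proof is included to fix the constants.

**Lemma 2.** *Let $q_0,q_1,\dots$ be the points at which $G$ is evaluated. If the evaluations before $q_k$ have errors of norm at most $\nu_0$, then*
$$\|q_k-z^*\|\le2\chi^{1-\rho}e^{-k/(12\chi^\rho)}\|z^*\|+8\nu_0/\mu_0.$$

*Proof.* An exact step of (1) satisfies
$$\|z^+-z^*\|^2\le\|z-z^*\|^2-\tfrac34\|z-z'\|^2-\tfrac1\chi\|z'-z^*\|^2\le\big(1-\tfrac1{3\chi}\big)\|z-z^*\|^2.$$
Errors move $z^+$ by at most $3\nu_0/(4\Lambda_0)$. After $j$ steps, therefore, $\|z-z^*\|\le e^{-j/(6\chi)}\|z^*\|+4.5\nu_0/\mu_0$. Also $\|z'-z^*\|\le1.5\|z-z^*\|+\nu_0/(2\Lambda_0)$. This proves the claim for (1).

For (2), write $G=\nabla f$ with $f(z^*)=0$, and let $V=f(z)+\frac{\mu_0}2\|v-z^*\|^2$. We have $f(z^+)\le f(q)-\|G(q)\|^2/(2\Lambda_0)$ and $\tau(v-q)=q-z$. Hence an exact step gives
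$$\begin{aligned}V^+\le{}&(1-\tau)\big[f(q)+G(q)^T(z-q)+\tfrac{\mu_0}2\|v-z^*\|^2\big]\\&+\tau\big[f(q)+G(q)^T(z^*-q)+\tfrac{\mu_0}2\|q-z^*\|^2\big]\le(1-\tau)V.\end{aligned}$$
Since $\sqrt f$ is $\sqrt{\Lambda_0/2}$-Lipschitz, an error changes $\sqrt{V^+}$ by at most $\nu_0/\sqrt{\Lambda_0}$. Thus $\sqrt{V_k}\le e^{-\tau k/2}\sqrt{\Lambda_0}\|z^*\|+2\nu_0/\sqrt{\mu_0}$. Finally, $\|q_k-z^*\|\le\sqrt{2V_k/\mu_0}$. $\Box$

## 3 Problem Formulation

Player $i\in\{1,\dots,N\}$ has an action $x_i\in\mathbb R^{d_i}$, with $d_i\le d$, and a continuously differentiable cost $f_i(x)$. Let $F(x)$ stack the partial gradients $\nabla_if_i(x)$. In rounds $t=0,1,\dots$, the actions and readings are
$$x_i(t+1)=x_i(t)+B_iu_i(t),\qquad g_i(t)=\nabla_if_i(x(t)),\tag{3}$$
where the square matrix $B_i$ is unknown. This is the sampled form of $\dot x_i=B_iu_i$, and also of $\ddot x_i=B_iu_i$ under rest-to-rest moves.

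**Definition 1.** A profile $x^*$ is a *Nash equilibrium* if $x_i^*$ minimizes $f_i(\cdot,x^*_{-i})$ for every $i$. The game is a *potential game* if $F$ is a gradient. A strategy is *communication-free* if $u_i(t)$ depends only on $g_i(0),\dots,g_i(t)$, on private random choices and on design constants.

**Assumption 1.** For all $x,x'$, we have $(x-x')^T(F(x)-F(x'))\ge m\|x-x'\|^2$ and $\|F(x)-F(x')\|\le L\|x-x'\|$, where $m>0$.

**Assumption 2.** The singular values of every $B_i$ lie in $[\underline b,\bar b]$, where $\underline b>0$.

Under Assumption 1, the unique equilibrium $x^*$ is the zero of $F$. The constants $m,L,\underline b,\bar b,d$ are available for design. Put
$$\mu=m\underline b,\qquad\Lambda=L\bar b,\qquad\kappa=\Lambda/\mu,\qquad\beta=\bar b/\underline b\le\kappa.$$
Sections 4.1 and 4.2 use one more assumption, and they allow inexact readings.

**Assumption 3.** The actions are scalar, so $B_i=b_i$. The Jacobian $DF$ exists and is $\ell$-Lipschitz. The readings satisfy $\|g(t)-F(x(t))\|\le\nu$, with errors that may depend on the past but not on future random choices.

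**Remark 1.** If $x_i$ were measured, as in [1], one round of (3) would reveal $b_i$. Here the direction can be learned only through the game. Diagonal matrices $B_i$, as in the example of [1], are covered by Sections 4.1 and 4.2 when each coordinate is treated as a player.

## 4 Main Results

General games are treated first, then potential games, and finally players with unknown input matrices.

### 4.1 Nash equilibrium seeking in general games

#### 4.1.1 Method development

Fix a failure probability $\delta\in(0,1)$ and a probing radius $r>0$ such that
$$\ell r^2+4\nu\le\frac{mr}{350\kappa^4\sqrt N}.\tag{4}$$
With exact readings, every sufficiently small $r$ is admissible. Define
$$J=\lceil4\ln(8N\kappa/\delta)\rceil,\qquad h=\frac r{7\kappa^2\sqrt{N\underline b\bar b}}.$$
An upper bound on $N$ may be used in place of $N$ throughout.

Strategies are described through the cumulative command $w_i(t)=\sum_{t'<t}u_i(t')$, so that $x_i=x_i(0)+b_iw_i$. Write $y_i=g_i-g_i(0)$ and $s_i=\operatorname{sign}b_i$. The estimate of $s_i$ is $\hat s_i$.

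Each player privately draws a rank $\pi_i$, with $\mathbb P(\pi_i=j)=2^{-j}$ for $j\ge1$. Let $U_j=\{i:\pi_i\ge j\}$ and $Z_j=\{i:\pi_i=j\}$. Given $U_j$, its members belong to $Z_j$ independently with probability $1/2$.

Identification runs through the stages $j=J,J-1,\dots,1$. In stage $j$, the *informed* players $K=U_{j+1}$ help the *candidates* $Z=Z_j$. All other players hold $w_i=0$. Whenever a sign is needed but undetermined, it is set to $+1$.

Let $p=1/(640\beta\kappa+8J)$. Each stage consists of $n=\lceil8J/p\rceil$ trials of two rounds each.

**Step 1.** Each candidate independently draws $\xi_i\in\{0,\pm1\}$, with probability $p/2$ for each nonzero value, and sets $w_i=h\xi_i$. Each informed player $k$ sets $w_k=0$ and reads $y_k$.

**Step 2.** The candidates keep their commands. Each informed player sets $w_k=-\hat s_ky_k/(4\Lambda)$, using its reading from Step 1. Each candidate then records the vote $\xi_i\operatorname{sign}y_i$.

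At the end of the stage, a candidate takes $\hat s_i$ to be the sign of the sum of its votes. After the last stage, all players return to $w=0$, in a round denoted $T_0$. They then run (1) with $(\mu_0,\Lambda_0)=(\mu,\Lambda)$, using $\hat s_iw_i$ as the variable and $g_i$ as the evaluation.

**Remark 2.** Monotonicity forces strong coupling to a player with weak self-influence to be nearly antisymmetric. The reaction of the informed players therefore returns a candidate's probe with the correct sign. Stronger interference comes with a stronger echo.

#### 4.1.2 Convergence analysis

Let $D=\operatorname{diag}(|b_i|)$ and introduce
$$z_i=|b_i|^{1/2}s_iw_i,\qquad G(z)=D^{1/2}F(x(0)+D^{1/2}z),\qquad\tilde y=D^{1/2}y.$$
Then $x=x(0)+D^{1/2}z$. The map $G$ is $\mu$-strongly monotone and $\Lambda$-Lipschitz, and it is a gradient if $F$ is. Its Jacobian $A$ at zero satisfies $A+A^T\succeq2\mu I$ and $\|A\|\le\Lambda$.

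The variable $s_iw_i$ and the reading are both scaled by $|b_i|^{1/2}$. Hence players with correct signs execute (1) or (2) in the coordinates $z$ without knowing $|b_i|$.

Put $\bar h=h\sqrt{\underline b}$. If $\|z\|\le7\kappa^2\sqrt N\bar h$, then $\|x-x(0)\|\le r$, and Taylor's formula with (4) gives
$$\|\tilde y-Az\|\le\sqrt{\bar b}\,(\ell r^2/2+2\nu)\le\epsilon_0:=\frac{\mu\bar h}{100\kappa}.\tag{5}$$
In these coordinates, the probe is $\zeta_i=h|b_i|^{1/2}s_i\xi_i$. Its nonzero entries have magnitude in $[\bar h,\sqrt\beta\,\bar h]$.

The next lemma quantifies the echo.

**Lemma 3.** *Let $K$ and $Z$ be disjoint, and let $H=A_{ZZ}-A_{ZK}A_{KZ}/(4\Lambda)$. For $i\in Z$, put $a_i=\sum_{k\in K}A_{ik}^2$. Then*
$$H_{ii}\ge\frac\mu2+\frac{a_i}{8\Lambda},\qquad\text{and hence}\qquad H_{ii}^2\ge\frac{a_i}{4\kappa}.$$

*Proof.* Let $P=(A+A^T)/2$. Since $A_{ki}=2P_{ik}-A_{ik}$,
$$-A_{ik}A_{ki}=A_{ik}^2-2A_{ik}P_{ik}\ge\tfrac12A_{ik}^2-2P_{ik}^2.$$
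From $P^2\preceq\Lambda P$ we get $\sum_kP_{ik}^2\le\Lambda A_{ii}$. Thus $H_{ii}\ge A_{ii}/2+a_i/(8\Lambda)$, and $A_{ii}\ge\mu$. The second claim follows from the arithmetic–geometric mean inequality. $\Box$

The random ranks ensure that $a_i$ also controls the interference.

**Lemma 4.** *Fix $i$, and let $K,Z$ be the sets of its stage. With probability at least $1-(2/3)^J$, one can delete at most $J$ elements from $Z\setminus\{i\}$ so that the remaining set $Z'$ satisfies $\sum_{k\in Z'}A_{ik}^2\le2a_i$.*

*Proof.* Condition on $\pi_i=j$ and on $U_j$. List $U_j\setminus\{i\}$ in order of nonincreasing $|A_{ik}|$. Along this list, let a walk $X$ start at zero, rise by 1 at each candidate and fall by 2 at each informed player.

Since $\frac12(\frac32+\frac49)<1$, the process $(3/2)^X$ is a nonnegative supermartingale. So $X$ ever exceeds $J$ with probability at most $(2/3)^J$.

If it does not, the $(J+l)$th candidate is preceded by at least $\lceil l/2\rceil$ informed players. Its entry is then no larger in magnitude than that of the $\lceil l/2\rceil$th informed player. Delete the first $J$ candidates and sum over $l$. $\Box$

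**Theorem 1.** *Let Assumptions 1–3 and (4) hold. The above communication-free strategy has $T_0=O((\beta\kappa+J)J^2)$. With probability at least $1-\delta$, all estimated signs are correct, $\|x(t)-x(0)\|\le r$ for $t\le T_0$, and*
$$\|x(T_0+k)-x^*\|\le2\sqrt\beta\,e^{-k/(12\kappa)}\|x(0)-x^*\|+8\beta\nu/m\quad\text{for all }k\ge0.$$

*Proof.* Except with probability $N2^{-J}+N(2/3)^J\le\delta/4$, no rank exceeds $J$ and the conclusion of Lemma 4 holds for every player. Fix such ranks.

Consider a stage in which the informed players have correct signs. Both rounds of a trial lie in the range of (5). The second reading satisfies
$$\|\tilde y_Z-H\zeta\|\le\tfrac54\epsilon_0<\mu\bar h/4,\tag{6}$$
with $H$ as in Lemma 3.

Fix a candidate $i$, take $Z'$ from Lemma 4, and let $I_i=\sum_{k\in Z'}H_{ik}\zeta_k$. We have
$$\sum_{k\in Z'}H_{ik}^2\le2\sum_{k\in Z'}A_{ik}^2+\frac{2\|A_{iK}A_{KZ}\|^2}{16\Lambda^2}\le5a_i.$$
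The $\zeta_k$ are independent and centered, so $\mathbb EI_i^2\le5p\beta\bar h^2a_i$. By Lemma 3 and Chebyshev's inequality,
$$\mathbb P(|I_i|>H_{ii}\bar h/2)\le80p\beta\kappa\le1/8.$$
The probability that some deleted candidate probes is at most $pJ\le1/8$. Call a trial *clean* if neither event occurs. Cleanness is independent of $\xi_i$ and has probability at least $3/4$.

In a clean trial with $\xi_i\ne0$, the term $H_{ii}\zeta_i$ has magnitude at least $H_{ii}\bar h$. Since $H_{ii}\ge\mu/2$, it exceeds $|I_i|$ plus the error in (6). The vote therefore equals $s_i$.

Let $Y=0$ if $\xi_i=0$. Otherwise, let $Y=1$ in a clean trial and $Y=-1$ in any other trial. These variables are independent across trials, and $\mathbb E2^{-Y}\le1-p/8$. Hence
$$\mathbb P\Big(\sum Y\le0\Big)\le e^{-pn/8}\le e^{-J}.$$
The variables $Y$ depend only on the ranks and the draws $\xi$. A union bound shows that all $N$ sums are positive except with probability $Ne^{-J}\le\delta/4$. Since $s_i$ times each vote is at least $Y$, induction over the stages shows that all signs are correct.

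Finally, apply Lemma 2 to $G$ with $\nu_0=\sqrt{\bar b}\,\nu$. Use $\|z^*\|\le\|x(0)-x^*\|/\sqrt{\underline b}$ and $\|x-x^*\|\le\sqrt{\bar b}\|z-z^*\|$. $\Box$

### 4.2 Accelerated Nash equilibrium seeking in potential games

#### 4.2.1 Method development

In a potential game, $A$ is symmetric and the reaction of the informed players no longer amplifies a probe. They are used instead to absorb the interference, by solving a regularized game among themselves.

Keep $J$, $h$, the ranks and the stages of Section 4.1. Set
$$\theta=1/(20J),\qquad n=\lceil960\beta J^2\rceil.$$
Stage $j$ starts with $K=U_{j+1}$ and $Z=Z_j$. It passes through the levels $\lambda=\Lambda,\Lambda/2,\dots$, ending with the first value that is at most $\mu$. At each level, put $\chi=2\Lambda/\lambda$ and $k_\lambda=\lceil12J\sqrt\chi\rceil$.

**Step 1.** Perform $n$ trials of $k_\lambda+1$ rounds each. In a trial, each $i\in Z$ draws an independent uniform $\xi_i\in\{\pm1\}$ and holds $w_i=h\xi_i$. The players $k\in K$ run (2) from zero with $(\mu_0,\Lambda_0)=(\lambda,2\Lambda)$, variable $\hat s_kw_k$ and evaluation $y_k+\lambda\hat s_kw_k$. In the last round, each candidate records $\xi_iy_i/h$.

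**Step 2.** Let $\hat H_i$ be the average of these $n$ records. If $|\hat H_i|\ge\theta\lambda/4$, player $i$ sets $\hat s_i=\operatorname{sign}\hat H_i$ and moves from $Z$ to $K$.

After the last stage, the players return to $w=0$ in round $T_0$. They then run (2) in place of (1), as described in Section 4.1. The schedule is fixed in advance, so no player needs to know the sets $K$ and $Z$.

#### 4.2.2 Convergence analysis

Fix a stage, and write $U=U_j=K\cup Z$. Define
$$E^\lambda=I-\lambda(A_{UU}+\lambda I)^{-1},\qquad H(Z,\lambda)=A_{ZZ}-A_{ZK}(A_{KK}+\lambda I)^{-1}A_{KZ}.$$
Then $0\preceq E^\lambda\preceq I$ and $\mu I\preceq H(Z,\lambda)\preceq\Lambda I$. Moreover, $H(Z,\lambda)$ is nondecreasing in $\lambda$. The block inversion formula gives, for $H=H(Z,\lambda)$,
$$E^\lambda_{ZZ}=H(H+\lambda I)^{-1}.\tag{7}$$
The matrix $E^\lambda$ depends on $U$ but not on its division into $K$ and $Z$. This allows the analysis to handle sets $Z$ that are chosen adaptively.

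**Lemma 5.** *Let $S_\lambda=\{i\in Z_j:E^\lambda_{ii}\le\theta\}$. With probability at least $1-Ne^{-J}$, we have $E^\lambda_{S_\lambda S_\lambda}\preceq\frac34I$.*

*Proof.* Condition on $U$, and let $c_i$ be the columns of $(E^\lambda)^{1/2}$. The submatrix has the same norm as $\sum_{i\in S_\lambda}c_ic_i^T$. Each $i\in U$ with $\|c_i\|^2\le\theta$ appears in this sum independently with probability $1/2$. The mean is at most $E^\lambda/2\preceq I/2$, so Lemma 1 applies. $\Box$

**Lemma 6.** *Suppose that, at the start of a level, the informed signs are correct and $H=H(Z,\lambda)\preceq6\lambda I$. Then $\|x-x(0)\|\le r$ throughout the level. Conditionally on the past, with probability at least $1-2Ne^{-J}$,*
$$s_i\hat H_i\ge\tfrac12H_{ii}-\tfrac14\theta\lambda\quad\text{for all }i\in Z.\tag{8}$$

*Proof.* As long as (5) applies, the informed players run (2) on the map
$$z_K\mapsto(A_{KK}+\lambda I)z_K+A_{KZ}\zeta$$
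with errors at most $\epsilon_0$. Its zero satisfies $\|z_K^*\|\le\kappa\|\zeta\|$, and $\|\zeta\|\le\sqrt{N\kappa}\,\bar h$. Since $\lambda>\mu/2$ and $\chi\le4\kappa$, Lemma 2 gives
$$\|q_k-z_K^*\|\le4\kappa^2\sqrt N\bar h\,e^{-k/(12\sqrt\chi)}+16\epsilon_0/\mu.$$
In particular, $\|q_k\|+\|\zeta\|\le7\kappa^2\sqrt N\bar h$. By induction on $k$, (5) applies in every round. In the last round,
$$\|\tilde y_Z-H\zeta\|\le4\kappa^3\sqrt Ne^{-J}\mu\bar h+17\kappa\epsilon_0\le\mu\bar h/4.$$

It follows that $\hat H_i$ is within $\mu/4\le H_{ii}/4$ of $s_iH_{ii}+I_i$, where
$$I_i=\frac1n\sum_{\text{trials}}\ \sum_{k\in Z\setminus\{i\}}H_{ik}|b_k/b_i|^{1/2}s_k\,\xi_k\xi_i.$$
For fixed $i$, the products $\xi_k\xi_i$ are independent uniform signs. The squares of their coefficients sum to at most $\beta(H^2)_{ii}/n\le6\beta\lambda H_{ii}/n$. By Hoeffding's inequality, except with probability $2e^{-\theta n/(48\beta)}\le2e^{-J}$,
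$$|I_i|\le\tfrac12\sqrt{\theta\lambda H_{ii}}\le\tfrac14(\theta\lambda+H_{ii}).$$
A union bound over $i$ proves (8). $\Box$

**Theorem 2.** *Let Assumptions 1–3 and (4) hold for a potential game. The above communication-free strategy has $T_0=O(\beta\sqrt\kappa J^4)$. With probability at least $1-\delta$, all estimated signs are correct, $\|x(t)-x(0)\|\le r$ for $t\le T_0$, and*
$$\|x(T_0+k)-x^*\|\le2\sqrt{\beta\kappa}\,e^{-k/(12\sqrt\kappa)}\|x(0)-x^*\|+8\beta\nu/m\quad\text{for all }k\ge0.$$

*Proof.* There are $J$ stages, each with at most $J$ levels. Since $\sum_\lambda(k_\lambda+1)=O(J\sqrt\kappa)$, the bound on $T_0$ follows.

Except with probability $N2^{-J}+3NJ^2e^{-J}\le\delta$, three things hold: no rank exceeds $J$, the conclusion of Lemma 5 holds at every stage and level, and (8) holds whenever the hypotheses of Lemma 6 do. On this event, we show by induction that those hypotheses always hold.

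At the first level of a stage, $H\preceq\Lambda I=\lambda I$. Now suppose the hypotheses hold at level $\lambda$. By (8), $s_i\hat H_i>-\theta\lambda/4$, so every player that moves to $K$ chooses the correct sign.

Let $Z'$ be the set of remaining candidates. For $i\in Z'$, (8) gives $H_{ii}<\theta\lambda$. Since (7) implies $E^\lambda_{ZZ}\preceq H/\lambda$, we obtain $Z'\subseteq S_\lambda$. Lemma 5 then yields $E^\lambda_{Z'Z'}\preceq\frac34I$. Applying (7) to $Z'$ gives
$$H(Z',\lambda/2)\preceq H(Z',\lambda)\preceq3\lambda I=6(\lambda/2)I.$$
This is the hypothesis for the next level.

At the last level, $H_{ii}\ge\mu\ge\theta\lambda$, so no candidate remains. Thus every stage ends with correct signs on all of $U_j$. The final estimate follows from Lemma 2 as in Theorem 1. $\Box$

### 4.3 Nash equilibrium seeking for players with unknown input matrices

Assumption 3 is now dropped, and the readings are exact. A disturbance is allowed in the dynamics:
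$$x_i(t+1)=x_i(t)+B_iu_i(t)+e_i(t).\tag{9}$$

#### 4.3.1 Method development

Define
$$\gamma=\frac1{4\sqrt d\,\kappa},\qquad\sigma=\frac{\gamma^3}{128},\qquad\omega=\frac{\gamma^4}{1024},\qquad\alpha=1+\omega.$$
Player $i$ stores a $d_i\times d_i$ matrix $C_i$ and a scalar $M_i$, with $C_i(0)=0$ and $M_i(0)=\|g_i(0)\|^2$. In each round it forms
$$R_i=\sigma M_i/2,\qquad\Phi_i=(\|C_i\|_F^2+R_i^2)^{1/2},$$
and applies
$$u_i=\frac{v_i}{L\underline b},\qquad v_i\in\operatorname*{argmin}_{\|v\|^2\le\omega M_i}\|C_iv+\sigma\Phi_ig_i\|.\tag{10}$$
A minimizer of largest norm is chosen, with remaining ties broken by a fixed rule. In this subsection, $y_i(t)=g_i(t+1)-g_i(t)$. The updates are
$$C_i(t+1)=\frac{C_i(t)+y_i(t)v_i(t)^T}\alpha,\qquad M_i(t+1)=\max\Big\{\frac{M_i(t)}\alpha,\|g_i(t+1)\|^2\Big\}.\tag{11}$$

**Remark 3.** The rule does not try to identify $B_i$. It keeps the correlation $C_i$ between commands and responses small relative to the player's activity, whatever the others do. Monotonicity forces the correlations to be large in total if the activity is large. The activity must therefore be small.

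#### 4.3.2 Convergence analysis

Define
$$\mathcal E_i(t)=\gamma\sum_{s<t}\alpha^s\big(\|v_i(s)\|^2+\|y_i(s)\|^2\big),\qquad\Theta_i(t)=\tfrac\sigma2\|g_i(0)\|^2+\tfrac38\mathcal E_i(t).$$

**Lemma 7.** *For an arbitrary sequence of readings, the rule (10)–(11) guarantees*
$$\alpha^tR_i(t)\le\Theta_i(t),\qquad\alpha^t\|C_i(t)\|_F\le2\Theta_i(t).$$

*Proof.* Drop the index $i$ and let $V=\Phi-R+\frac\sigma2\|g\|^2$. We claim that
$$\alpha V^+\le V+\tfrac{3\gamma}8(\|v\|^2+\|y\|^2).\tag{12}$$
If $M=0$, then $g$, $v$ and $C$ vanish, and (12) is immediate. Otherwise, put $\psi=Cv/\Phi+\sigma g$. Since zero is feasible in (10), $\|\psi\|\le\sigma\|g\|$.

If $\psi=0$, then $\sigma\|g\|\le\|v\|$, because $\|C\|\le\Phi$. If $\psi\ne0$, then $v$ lies on the boundary of the constraint. Indeed, an interior minimizer would satisfy $C^T\psi=0$, so $C$ would be singular, and moving along its kernel would give a minimizer of larger norm. On the boundary, $\sigma\|g\|\le\sigma\sqrt M=\gamma\|v\|/4$. In both cases,
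$$\sigma\|g\|\le\|v\|,\qquad\|\psi\|\le\gamma\|v\|/4.\tag{13}$$

We have $\alpha R^+\ge R$ and $\|v\|^2/(2\Phi)\le\omega/\sigma=\gamma/8$. By concavity of the square root,
$$\alpha(\Phi^+-R^+)\le\big(\|C+yv^T\|_F^2+R^2\big)^{1/2}-R\le\Phi-R+\frac{y^TCv}\Phi+\frac\gamma8\|y\|^2.$$
Also,
$$\frac{\alpha\sigma}2\|g+y\|^2\le\frac\sigma2\|g\|^2+\sigma g^Ty+\sigma\|y\|^2+\sigma\omega\|g\|^2.$$
Add these inequalities. By (13), $y^T\psi\le\frac\gamma8(\|v\|^2+\|y\|^2)$ and $\sigma\omega\|g\|^2\le\frac\gamma8\|v\|^2$. Since $\sigma\le\gamma/8$, (12) follows.

Iterating (12) gives $\alpha^tV(t)\le\Theta(t)$. The function $\Theta$ is nondecreasing, $\frac\sigma2\|g\|^2\le V$, and $\alpha^tM(t)=\max_{s\le t}\alpha^s\|g(s)\|^2$. These facts give the first bound. The second follows from $\|C\|_F\le V+R$. $\Box$

**Theorem 3.** *Let Assumptions 1 and 2 hold, with exact readings. For every $N$ and every initial state, the deterministic communication-free rule (10)–(11), applied to (9), gives*
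$$\|g(t)\|^2\le\sum_iM_i(t)\le4\alpha^{-t}\|g(0)\|^2+\frac{6\kappa L^2}\sigma\sum_{s<t}\alpha^{s-t}\|e(s)\|^2,\tag{14}$$
*where $\alpha=1+2^{-18}d^{-2}\kappa^{-4}$.*

*If $e=0$ and the tuple $(B_1,\dots,B_N)$ changes $n$ times before round $t$, always within Assumption 2, then $\|g(t)\|^2\le4\cdot7^n\alpha^{-t}\|g(0)\|^2$.*

*In both cases, $\|x(t)-x^*\|\le\|g(t)\|/m$.*

*Proof.* Let $B=\operatorname{diag}(B_i)$ and $\Delta x=Bu+e$. Assumptions 1 and 2 give
$$y^TBu\ge\tfrac{3m}4\|\Delta x\|^2-\tfrac{L^2}m\|e\|^2,\qquad\|v\|^2+\|y\|^2\le3L^2\|\Delta x\|^2+2L^2\|e\|^2.$$
Put $\hat B_i=B_i/(\sqrt d\,\bar b)$, so that $\|\hat B_i\|_F\le1$. Combining the two inequalities,
$$\sum_iy_i^T\hat B_iv_i\ge\gamma(\|v\|^2+\|y\|^2)-2\kappa L^2\|e\|^2.\tag{15}$$

Write $\mathcal E=\sum_i\mathcal E_i$, $\Gamma=\sigma\|g(0)\|^2$ and $W(t)=2\kappa L^2\sum_{s<t}\alpha^s\|e(s)\|^2$. By (11), $\alpha^tC_i(t)=\sum_{s<t}\alpha^sy_i(s)v_i(s)^T$. Sum (15) with weights $\alpha^s$ and apply Lemma 7:
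$$\mathcal E(t)-W(t)\le\sum_i\alpha^t\|C_i(t)\|_F\le\Gamma+\tfrac34\mathcal E(t).$$
Hence $\mathcal E(t)\le4\Gamma+4W(t)$. Lemma 7 also gives
$$\alpha^t\sum_iM_i(t)\le\frac3{4\sigma}\Big(\mathcal E(t)+\frac43\Gamma\Big),\tag{16}$$
and (14) follows.

For the second claim, note that Lemma 7 does not involve $B$. Summing (15) over an interval $[t_0,t)$ on which $B$ is constant gives
$$\mathcal E(t)-\mathcal E(t_0)\le2\Gamma+\tfrac34\mathcal E(t)+\tfrac34\mathcal E(t_0).$$
Equivalently, $\mathcal E(t)+\frac43\Gamma\le7(\mathcal E(t_0)+\frac43\Gamma)$. Up to the first change, $\mathcal E+\frac43\Gamma\le\frac{16}3\Gamma$. Substitution in (16) proves the claim. The last statement is a consequence of strong monotonicity. $\Box$

The first-order plants of [1] are covered as follows, without knowledge of their nonlinear terms.

**Corollary 1.** *Under Assumptions 1 and 2, let $\dot x_i=B_i\bar u_i+\phi_i(x)$, where $\phi$ is unknown and locally Lipschitz. Let round $t$ last for the time $\Delta_t=\Delta/(t+1)$, and hold $\bar u_i=u_i(t)/\Delta_t$ during it, with $u_i$ from (10). For each initial state, there is $\Delta^*>0$ such that, for $0<\Delta\le\Delta^*$, the actions converge to $x^*$ and the inputs $\bar u_i$ are bounded.*

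*Proof.* The sampled states obey (9), where $e(t)$ is the integral of $\phi$ over round $t$. Let $Q^2=4\|g(0)\|^2+1$. Let $c$ bound $\|\phi\|$ on the ball of radius $Q/m+\beta Q/L+1$ about $x^*$. Choose $\Delta^*$ so that $c\Delta^*<1$ and $6\kappa L^2(c\Delta^*)^2\le\sigma\omega$.

If $\sum_iM_i(t)\le Q^2$, then $\|x(t)-x^*\|\le Q/m$ and $\|Bu(t)\|\le\beta Q/L$. The trajectory stays in the ball during the round, so $\|e(t)\|\le c\Delta_t$. By (14) and induction, this holds for all $t$.

Then (14) gives $\sum_iM_i(t)=O(t^{-2})$, with a constant depending on the data. Thus $\|x(t)-x^*\|$, $\|u(t)\|$ and $c\Delta_t$ all decay at least as fast as $1/t$. Since $\sum_t\Delta_t=\infty$, both conclusions follow. $\Box$

## 5 Discussions on the Optimality of the Proposed Strategies

For exact readings and bounded $\beta$, Theorems 1 and 2 give relative accuracy $\varepsilon$ in $O(\kappa^\rho\ln(1/\varepsilon))+\tilde O(\kappa^\rho)$ rounds. In large games, the first term cannot be reduced even if the directions are known. Throughout this section, actions are scalar, readings are exact and $x(0)=0$. Every affine $F$ is then the stacked gradient of a game with quadratic costs.

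**Theorem 4.** *Let $\kappa\ge2$, $t\ge1$ and $N\ge2t$, and let all $b_i=1$ be known. For every communication-free strategy, there is a quadratic game with $m=1$, $L=\kappa$ and $x^*\neq0$ in which, with probability at least $1/2$,*
$$\|x(t)-x^*\|\ge2^{-1/2}e^{-4t/\kappa}\|x(0)-x^*\|.$$
*There is also a quadratic potential game in which this holds with $\sqrt\kappa$ in place of $\kappa$ in the exponent.*

*Proof.* Let $c=(\kappa-1)/4\ge\kappa/8$. With the conventions $x_0=0$ and $x_{N+1}=qx_N$, consider either of the pairs of games
$$\begin{aligned}F_k^\pm&=x_k+c(x_{k+1}-x_{k-1})\mp c\mathbf 1_{k=1},&&q^{-1}-q=1/c,\\F_k^\pm&=x_k+c(2x_k-x_{k+1}-x_{k-1})\mp c\mathbf 1_{k=1},&&q^{-1}+q=2+1/c,\end{aligned}$$
where $q\in(0,1)$. Both pairs satisfy Assumption 1, and the second consists of potential games. The equilibria are $x_k^*=\pm q^k$. Moreover, $\ln(1/q)\le4/\kappa$ for the first pair and $\ln(1/q)\le4/\sqrt\kappa$ for the second.

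Use the same random choices in the two games of a pair. A reading depends only on a player's own and neighboring actions. By induction, $x_k(t)$ is the same in both games for all $k>t$. So, for every outcome, the squared relative error in one of the games is at least
$$\frac{\sum_{k=t+1}^Nq^{2k}}{\sum_{k=1}^Nq^{2k}}=\frac{q^{2t}-q^{2N}}{1-q^{2N}}\ge\frac{q^{2t}}2.$$
For one of the two games, this occurs with probability at least $1/2$. $\Box$

The next result concerns identification. Call a scheme *open-loop* if its commands are chosen without using the readings, possibly jointly and at random. Each player then guesses its sign from its own readings and the list of all commands.

**Theorem 5.** *Let $b_i\in\{\pm1\}$, and consider schemes that use $T$ rounds.*

*(a) If $\kappa\ge2$ and $T\le10^{-6}\min\{N,\kappa^2\}$, every open-loop scheme guesses at least $N/10$ signs wrongly in expectation, for some signs and some quadratic game with $m=1$ and $L=\kappa$.*

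*(b) If $T\le N/4$, every deterministic scheme, even a centralized and adaptive one, guesses a sign wrongly for some signs and some quadratic potential game with $m=1/4$ and $L=4$.*

*Proof.* (a) Take independent uniform signs and $F(x)=(I+X)x$. Here $X$ is skew-symmetric, with independent $\mathcal N(0,\varsigma^2)$ entries above the diagonal and $\varsigma=\kappa/(60\sqrt N)$. A standard Gaussian $N\times N$ matrix has expected norm at most $2\sqrt N$ [21, Theorem 7.3.1]. Hence $\mathbb E\|X\|\le3\varsigma\sqrt N$, and $\|I+X\|\le\kappa$ with probability at least $9/10$.

Condition on the commands, and let $w_i\in\mathbb R^T$ list the cumulative commands of player $i$. Given $s_i$, its readings are Gaussian with mean $s_iw_i$ and covariance $\varsigma^2W_i$, where $W_i=\sum_{k\ne i}w_kw_k^T$.

The numbers $\tau_i=w_i^T(\sum_kw_kw_k^T)^\dagger w_i$ sum to at most $T$. So at least half of the players have $\tau_i\le2T/N\le1/2$. For these players, $w_i$ lies in the range of $W_i$, and
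$$\frac{w_i^TW_i^\dagger w_i}{\varsigma^2}=\frac{\tau_i}{\varsigma^2(1-\tau_i)}\le\frac{14400\,T}{\kappa^2}\le\frac1{16}.$$
Each of them therefore errs with probability at least $\mathbb P(\mathcal N(0,1)>1/4)>2/5$. The expected fraction of wrong guesses exceeds $1/5$. Discarding the event $\|I+X\|>\kappa$ removes at most $1/10$, which proves (a).

(b) Run the scheme with $F(x)=x$ and all $b_i=1$, so that $g=w$. Its commands span a space $\mathcal V$ of dimension at most $N/4$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Some coordinate vector $\mathbf e_i$ has $\tau=\|\Pi\mathbf e_i\|^2\le1/4$. Put
$$S=I-2\mathbf e_i\mathbf e_i^T,\qquad a=\frac{\mathbf e_i-\Pi\mathbf e_i}{1-\tau}-2\mathbf e_i,\qquad A'=S+3aa^T.$$
For $w\in\mathcal V$, we have $a^TSw=0$, and so $A'Sw=w$.

The $i$th entry of $a$ is $-1$. Its other entries have total squared norm $\vartheta=\tau/(1-\tau)\le1/3$. On a plane containing $\mathbf e_i$ and $a$, the symmetric matrix $A'$ has determinant $2-3\vartheta\ge1$ and trace $3+3\vartheta\le4$. It is the identity on the orthogonal complement. Its spectrum thus lies in $[1/4,4]$.

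The game $F(x)=A'x$ with $B=S$ produces the same readings but has a different sign $b_i$. The scheme errs in one of the two instances. $\Box$

**Remark 4.** Theorems 3 and 5(b) separate seeking from identification. For fixed $\kappa$ and accuracy, deterministic players approach the equilibrium in a number of rounds independent of $N$. A deterministic coordinator needs a number proportional to $N$ to learn all their directions.

**Remark 5.** Unlike the fully distributed design in [1], the present strategies need a common clock and bounds on the constants in Assumptions 1 and 2. Second-order plants with uncertain drift are not treated. Condition (4) requires reading errors that are polynomially small in $N$ and $\kappa$. The constants, the logarithmic factors and the factor $d^2\kappa^4$ are not claimed to be optimal.

## 6 A Numerical Example

The following hand calculation illustrates Lemma 3. It is not a simulation.

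Let $N$ be a large power of two, and let $X$ be a skew-symmetric orthogonal matrix with off-diagonal entries $\pm(N-1)^{-1/2}$. Take $A=I+(\kappa-1)X$, $|b_i|=1$, $\mu=1$ and $\Lambda=\kappa=10^4$.

If a fraction $q$ of the players is informed, a candidate's own signal is $H_{ii}\approx1+q\kappa/4$. If a fraction $q'$ probes, the direct interference has standard deviation about $\kappa\sqrt{q'}$. The table gives the value of $q'$ at which the two are equal. The ratio $q/q'$ measures the number of trials needed to double the informed set.

| Informed fraction $q$ | Signal | Probing fraction $q'$ | $q/q'$ |
|---|---|---|---|
| $4\times10^{-5}$ | $1.1$ | $1.2\times10^{-8}$ | $3.3\times10^3$ |
| $4\times10^{-4}$ | $2$ | $4\times10^{-8}$ | $10^4$ |
| $4\times10^{-2}$ | $101$ | $1.0\times10^{-4}$ | $3.9\times10^2$ |

The ratio peaks at about $\kappa$. Without the echo, $q'$ would stay at $10^{-8}$, and one pass through all players would take about $\kappa^2$ rounds.

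## 7 Conclusion

In smooth strongly monotone games with scalar actions and comparable gains, unknown control directions cost only an initial phase of $\tilde O(\kappa)$ rounds, or $\tilde O(\sqrt\kappa)$ rounds in potential games. With high probability, the actions barely move during this phase. They then converge at a rate that communication-free players cannot improve in large games, even with known directions. For unknown input matrices, a deterministic rule converges at a rate independent of the number of players. Whether deterministic players, or players with unknown matrices, can attain the known-direction rates remains open.
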